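# Certifying Approximate Value Equivalence over All Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A model is approximately proper value equivalent (APVE) to an environment if it predicts the value of every policy up to a small error. The planning guarantees of approximate value equivalence rest on this property, but it constrains exponentially many policies. We determine, up to a logarithmic factor in the exponent, how well it can be checked efficiently. We consider explicitly given finite MDPs with $A\ge2$ actions, horizon $H=1/(1-\gamma)\ge 2$, and rewards in $[0,1-\gamma]$. We construct a loss that is convex in the model, computable in polynomial time, and bounded above and below by powers of the APVE error, with constants independent of the number of states. For $\epsilon\le 1/H$, it separates error at least $\epsilon$ from error at most $\epsilon^{CH\log(HA)}$. Conversely, for sufficiently small $\epsilon$, separating error at least $\epsilon$ from error at most $\epsilon^{1+cH\log A}$ is NP-hard. Here $c$ and $C$ are absolute constants. The exponents match up to a constant factor when $A\ge H$, and up to a factor $O(\log H)$ in general.

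## 1 Introduction

An agent with limited capacity must choose which errors to tolerate in its model. The value equivalence principle proposes tolerating those that leave value predictions intact [13, 14]. Grimm et al. [15] made the principle quantitative. Their planning bounds all pass through one condition: the model must predict the value of *every* policy to within some tolerance.

This leaves the question of how to tell whether a model meets the condition, or how to train it to do so. The two obvious surrogates fail in opposite ways.

- **Measuring transition error is too strict.** A model that confuses two identical absorbing states can have maximal transition error and no value error.
- **Sampling policies is too lenient.** Suppose $2n$ states each offer a choice between winning and losing. The environment sends the start state uniformly to the first $n$, and the model sends it uniformly to the last $n$. A policy drawn independently and identically across states reveals an error of order $n^{-1/2}$, while the worst policy has constant error.

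A useful loss should be tractable and should be small exactly when the worst-case value error is small. Since value equivalence is intended for large environments, this relationship should not degrade with the number of states.

We show that such a loss exists for explicitly given finite MDPs (Theorem 1). It is defined by semidefinite programs and is convex in the model. It can certify a model, find a policy that the model misjudges, and fit a model within a polytope of candidates.

The loss is related to the true error through an exponent of order $H\log(HA)$. Unless P = NP, any tractable loss with such a relationship needs an exponent of order $H\log A$ (Theorem 2 and Corollary 6). So the quality of an efficient certificate can be made independent of the number of states, but must degrade exponentially with the horizon.

## 2 Background

The environment is a Markov decision process (MDP) with finite state set $\mathcal S$, an action set of size $A\ge2$, rewards $r(s,a)\in[0,1-\gamma]$, transition matrices $P_a$, and discount $\gamma\in[1/2,1)$. Let $H=1/(1-\gamma)$. A model $\tilde m=(\tilde r,\tilde P)$ is another such MDP with the same states, actions and discount. Tildes mark model quantities. Algorithms receive MDPs as tables of rational numbers.

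Let $\boldsymbol\Pi$ be the set of stationary stochastic policies. A policy $\pi$ has transition matrix $P_\pi$, Bellman operator $\mathcal T_\pi$, and values $v_\pi$ and $q_\pi$, which lie in $[0,1]$. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for absolute value or Euclidean length. Lengths, products and inequalities of functions on $\mathcal S$ are taken state by state.

Following [15], $\mathcal M^k(\Pi,\mathcal V;\epsilon)$ is the set of models with $\|\tilde{\mathcal T}^k_\pi v-\mathcal T^k_\pi v\|\le\epsilon$ for all $\pi\in\Pi$ and $v\in\mathcal V$. The APVE class $\mathcal M^\infty(\Pi;\epsilon)$ is the set of models with $\|\tilde v_\pi-v_\pi\|\le\epsilon$ for all $\pi\in\Pi$. We study

$$\operatorname{err}(\tilde m)=\max_{\pi\in\boldsymbol\Pi}\|\tilde v_\pi-v_\pi\|.$$

Any optimal policy $\tilde\pi_*$ of the model satisfies $\|v_*-v_{\tilde\pi_*}\|\le2\operatorname{err}(\tilde m)$ [15, Proposition 2].

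We use the following constants, which we have not optimized:

$$B=2HA,\qquad x=\frac{10^{-5}}{B},\qquad \tau=\frac{x}{20},\qquad J=\lceil4H\rceil,\qquad \kappa=1+J\log_2(1+1/x).$$

Note that $\kappa=O(H\log(HA))$.

## 3 A tractable loss for approximate value equivalence

We first reduce the problem to measuring how far a linear function of $v_\pi$ varies with $\pi$. We then relax that problem and compare the relaxation with the original in both directions. Proofs are in Appendix A.1.

### 3.1 From models to directions

For a state $s$ and a distribution $p$ over actions, define the one-step error

$$g_{s,p}(v)=\sum_a p_a\Big[\tilde r(s,a)-r(s,a)+\gamma\big((\tilde P_a-P_a)v\big)(s)\Big].$$

This is affine in $v$. Its linear part $d_{s,p}$ satisfies $\|d_{s,p}\|_1\le2$. Let $\mathcal Q$ consist of the single actions and the equal mixtures of two actions.

**Proposition 1.** *Let $\Gamma$ be the maximum of $|g_{s,p}(v_\pi)|$ over $s\in\mathcal S$, $p\in\mathcal Q$, and policies with $\pi(\cdot|s)=p$. Then*

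$$\Gamma/2\le\operatorname{err}(\tilde m)\le3H^2\,\Gamma.$$

The *pinned environment* $m^{s,p}$ replaces every action at $s$ by the mixture $p$. Its value functions are exactly the $v_\pi$ with $\pi(\cdot|s)=p$. It therefore suffices to study $d^\top v_\pi$ in a single MDP. Until Section 3.4, we fix an MDP and a direction $d$ with $\|d\|_1\le2$.

### 3.2 The spread seminorm

Let $\pi_0$ be the uniform policy, and abbreviate the subscript $\pi_0$ to $0$. Define

$$y_\pi(s,a)=q_\pi(s,a)-\frac1A\sum_b q_\pi(s,b),\qquad \rho_\pi(s)=|y_\pi(s,\cdot)|.$$

The *spread* $\rho_\pi(s)\le A$ measures how much the choice at $s$ matters under $\pi$. Set

$$G=(I-\gamma P_0)^{-1},\qquad D_a=\gamma(P_a-P_0)G,\qquad \mu=G^\top d,\qquad z_\pi=G^{-1}(v_\pi-v_0).$$

Since $z_\pi=v_\pi-\mathcal T_0v_\pi$, we have

$$z_\pi(s)=\sum_a\Big(\pi(a|s)-\frac1A\Big)y_\pi(s,a),\qquad y_\pi(\cdot,a)=y_0(\cdot,a)+D_az_\pi,\qquad d^\top(v_\pi-v_0)=\mu^\top z_\pi. \tag{1}$$

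These identities describe a feedback loop. A policy can produce a residual $z_\pi$ only where there is spread, and that residual creates spread at other states. Our relaxation unrolls the loop and allows the residuals to be vectors. For a map $Z$ from $\mathcal S$ to a real Hilbert space, possibly $\mathbb R$, let

$$\mathcal DZ(s)=\Big(\sum_a|(D_aZ)(s)|^2\Big)^{1/2}.$$

**Definition 1** (Spread seminorm). For $f:\mathcal S\to\mathbb R$ and $0<\lambda\le1/B$, let

$$n_0(f)=\sum_s|\mu(s)f(s)|,\qquad n_{i+1}(f)=\sup_{|Z|\le|f|}n_i(\mathcal DZ),\qquad N_\lambda(f)=\sup_{i\ge0}\lambda^in_i(f).$$

Write $N=N_x$, $N'=N_{1/B}$, $\Phi(d)=N(\rho_0)$ and $\Phi'(d)=N'(\rho_0)$.

**Property 1.** *Each $N_\lambda$ is a seminorm and is monotone in $|f|$. It satisfies*

$$N_\lambda(f)=\max\Big\{n_0(f),\ \lambda\sup_{|Z|\le|f|}N_\lambda(\mathcal DZ)\Big\}. \tag{2}$$

*Moreover $n_i(f)\le\|\mu\|_1B^i\|f\|$, and $\Phi\le\Phi'\le B$.*

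**Property 2.** *The map $d\mapsto\Phi(d)$ is a seminorm. The number $N(f)$ can be computed to additive accuracy $2^{-b}$ in time polynomial in $b$ and the input size.*

**Property 3.** *If $n_0(f)<N(f)/2$, there is a real-valued $z$ with $|z|\le|f|$ and $xN(\mathcal Dz)\ge N(f)/4$.*

Property 3 is a form of Grothendieck's inequality. It says that one layer of vectors can be replaced by scalars at a constant cost.

### 3.3 Relating the seminorm to policies

Two difficulties remain. The first is that iterating (1) directly can diverge, so a short unrolling might miss some policies. The next result shows that $O(H)$ layers suffice to halve the error bound for any policy.

**Proposition 2.** *For every policy $\pi$ there are real-valued functions $\zeta_0=0,\zeta_1,\zeta_2,\dots$ such that, for all $j\ge1$ and $t\ge0$,*

$$|\zeta_j|\le\rho_0+\max_{i<j}\mathcal D\zeta_i,\qquad \|v_0+G\zeta_{tJ}-v_\pi\|\le H2^{-t}.$$

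**Corollary 1.** *Every policy satisfies $|d^\top(v_\pi-v_0)|\le5H\,\Phi^{1/\kappa}$.*

The second difficulty is that the relaxation makes independent choices in each layer, whereas a stationary policy makes only one choice per state. We build a stationary policy step by step and compare $N$ with $N'$ to bound the number of steps. Only nearly uniform policies are needed:

$$\Pi_\tau=\{\pi:\ |\pi(\cdot|s)-\pi_0(\cdot|s)|\le\tau\text{ for all }s\}.$$

**Proposition 3.** *If $\Phi>0$, there are $\pi,\pi'\in\Pi_\tau$ with*

$$|d^\top(v_{\pi'}-v_\pi)|\ge\frac{\tau\,\Phi^2}{8\,\Phi'}\ge\Big(\frac{\Phi}{4000B}\Big)^2.$$

### 3.4 The loss

Let $v_0^{s,p}$ and $\Phi^{s,p}$ denote $v_0$ and $\Phi$ in the pinned environment $m^{s,p}$. Define

$$\ell(\tilde m)=\max_{s\in\mathcal S,\ p\in\mathcal Q}\ \max\Big\{|g_{s,p}(v_0^{s,p})|,\ \Phi^{s,p}(d_{s,p})\Big\}. \tag{3}$$

**Theorem 1.** *In the setting of Section 2, $\ell$ is convex in $(\tilde r,\tilde P)$. It can be computed to additive accuracy $2^{-b}$ in time polynomial in $b$ and the input size. For every environment and model,*

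$$\Big(\frac{\ell(\tilde m)}{16000\,HA}\Big)^2\ \le\ \operatorname{err}(\tilde m)\ \le\ 18H^3\,\ell(\tilde m)^{1/\kappa}. \tag{4}$$

The number of states does not appear in (4), and no assumption is made on action gaps, mixing or coverage. In particular, $\ell$ vanishes exactly on the proper value equivalent models.

## 4 Consequences

In this section, $0<\epsilon\le1/H$ and $\delta=\epsilon^{CH\log(HA)}$ for a sufficiently large absolute constant $C$.

**Corollary 2.** *Each of the following can be done in time polynomial in the input size, $H$ and $\log(1/\epsilon)$.*

1. ***(Certifying)*** *Accept every model with $\operatorname{err}\le\delta$ and reject every model with $\operatorname{err}\ge\epsilon$. Planning in an accepted model loses at most $2\epsilon$.*
2. ***(Refuting)*** *Given a model with $\operatorname{err}\ge\epsilon$, find with probability at least $2/3$ a policy with $\|\tilde v_\pi-v_\pi\|>\delta$.*
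3. ***(Fitting)*** *Given a polytope of models, described by linear inequalities, that contains a model with $\operatorname{err}\le\delta$, find a member with $\operatorname{err}\le\epsilon$.*

The explicit transfer bounds of [15] change the function set or the order. Our argument also transfers value equivalence from a small set of *policies* to all of them.

**Corollary 3.** *We have $\mathcal M^\infty(\Pi_\tau;\delta)\subseteq\mathcal M^\infty(\boldsymbol\Pi;\epsilon)$. The exponent $H\log(HA)$ in this inclusion is optimal up to a constant factor.*

The large exponent comes from states whose actions are nearly tied under the uniform policy. Without such states, the same loss tracks the error linearly.

**Corollary 4.** *Let $0<\eta\le1$. Suppose that in every pinned environment $m^{s,p}$ with $p\in\mathcal Q$, each state either has identical actions or has $\rho_0\ge\eta$. Then*

$$\frac{\tau\eta}{32A}\,\ell\le\operatorname{err}\le\frac{6H^2}{\eta}\,\ell.$$

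The model also need not share the environment's state space.

**Corollary 5.** *Let $\phi:\mathcal S\to\mathcal Z$ be an encoder, and let $\tilde m$ be a finite MDP on $\mathcal Z$ with the same actions, discount and reward range. Parts 1 and 2 of Corollary 2 hold for the error $\max_\pi\|\tilde v_\pi\circ\phi-v_{\pi\circ\phi}\|$, where $\pi$ ranges over policies on $\mathcal Z$.*

## 5 Limits on any tractable loss

**Theorem 2.** *There are absolute constants $c,\epsilon_0>0$ with the following property. For every fixed rational $\gamma\in[1/2,1)$, every fixed $A\ge2$ and every fixed $\epsilon\in(0,\epsilon_0]$, it is NP-hard to distinguish*

$$\operatorname{err}(\tilde m)\ge\epsilon\qquad\text{from}\qquad\operatorname{err}(\tilde m)\le\epsilon^{\,1+cH\log A}.$$

*This holds even if the model differs from the environment at a single state. It also holds with $\operatorname{err}$ replaced by the error over deterministic policies or, for any $k\ge1$, by the least tolerance for membership in $\mathcal M^k(\boldsymbol\Pi,\{v_\pi:\pi\in\boldsymbol\Pi\};\cdot)$.*

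**Corollary 6.** *Fix $\gamma$ and $A$ as in Theorem 2. Suppose a nonnegative loss $\ell'$ is computable in polynomial time and satisfies $c_1(\ell')^{\alpha}\le\operatorname{err}\le c_2(\ell')^{\beta}$ on all instances, for positive $c_1,c_2,\alpha,\beta$ depending only on $\gamma$ and $A$. Unless P = NP, $\alpha/\beta\ge1+cH\log A$.*

The loss (3) has $\alpha/\beta=2\kappa$. The best attainable ratio is therefore $\Theta(H\log A)$ when $A\ge H$, assuming P ≠ NP. For fewer actions, a factor of at most $O(\log H)$ remains between the bounds.

## 6 Related work

Value-aware model learning [10] and value equivalence [13] measure a model against chosen functions. Proper value equivalence [14] uses the value functions of all policies, but its training losses sum over a finite collection of them. The approximate theory [15] bounds planning loss in terms of how well the chosen functions cover the value polytope [8]. To our knowledge, no earlier tractable loss controls the all-policy error from both sides independently of the number of states.

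The closest computational result is due to Bellemare et al. [5], who show that maximizing $d^\top v_\pi$ exactly is NP-hard. We add inapproximability and a nearly matching algorithm. For labelled MDPs, Kiefer and Tang [16] decide in polynomial time whether some memoryless strategy makes two systems inequivalent, and Fatmi et al. [11] study related exact problems. Letcher et al. [17] ask when action values for several rewards determine the dynamics. Our guarantees also cover environments whose dynamics are not determined by their values.

Several ideas in the proofs come from elsewhere. Weisz et al. [22] use the fact that functions dominated by the range of the action values can be realized by changing the policy. They work with a finite horizon, where stages can be varied independently. Property 3 adapts Krivine's lattice form of Grothendieck's inequality [18, Theorem 1.f.14], and we prove it by the standard truncation argument (see [1]). Layered semidefinite relaxations are used to bound Lipschitz constants of neural networks [12, 21]. The loop (1) resembles the structured singular value problem [9], whose usual convex relaxation has an unbounded gap [20]. Our reduction combines label cover with the long code [4], and its use of an $L_1$ norm resembles [6, 7]. The new technical steps are Propositions 2 and 3.

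## 7 Conclusion

In finite MDPs, approximate value equivalence over all policies can be certified by a convex loss whose guarantees do not depend on the number of states. Unless P = NP, any such certificate must lose an exponent that grows linearly with the horizon.

Our results are computational. They assume that the environment is known, and the constants are far from practical. The fitting result covers polytopes of models, not low-rank or neural classes, and the lower bound concerns evaluating a model, not planning with it. We have not closed the factor $\log H$ for small action sets.

## A Appendix

### A.1 Proofs

We prove the statements in the order in which they appear.

**Proposition 1.** $\Gamma/2\le\operatorname{err}\le3H^2\Gamma$.

*Proof.* Let $\xi_\pi(s)=g_{s,\pi(\cdot|s)}(v_\pi)$. Then $\xi_\pi=\tilde{\mathcal T}_\pi v_\pi-v_\pi=(I-\gamma\tilde P_\pi)(\tilde v_\pi-v_\pi)$, so

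$$\tfrac12\|\xi_\pi\|\le\|\tilde v_\pi-v_\pi\|\le H\|\xi_\pi\|. \tag{5}$$

This gives the lower bound.

For the upper bound, fix $s$ and the policy at all other states. Let $v^p$ be the value function when $p$ is played at $s$. Let $T\ge0$ be the hitting time of $s$, let $b$ be the expected discounted reward before $T$, and let $h=\mathbb E\gamma^T$. Both are functions of the start state and do not depend on $p$. Then $v^p=b+v^p(s)h$. The Bellman equation at $s$ gives $v^p(s)=R(p)/K(p)$, where

$$R(p)=\sum_ap_a\big(r(s,a)+\gamma(P_ab)(s)\big),\qquad K(p)=\sum_ap_a\big(1-\gamma(P_ah)(s)\big)\in[1/H,1].$$

Consequently

$$Q(p):=K(p)\,g_{s,p}(v^p)=K(p)\,g_{s,p}(b)+R(p)\,d_{s,p}^\top h \tag{6}$$

is a quadratic form in $p$, and $|Q|\le\Gamma$ on $\mathcal Q$. Its symmetric matrix has entries

$$2Q\big(\tfrac{e_a+e_{a'}}2\big)-\tfrac12Q(e_a)-\tfrac12Q(e_{a'}),$$

each of size at most $3\Gamma$. Thus $|Q(p)|\le3\Gamma$ for every distribution $p$. Hence $\|\xi_\pi\|\le3H\Gamma$ for every $\pi$, and (5) finishes the proof. □

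**Property 1.** *Seminorm, recursion and bounds.*

*Proof.* The function $n_0$ is a monotone seminorm. Suppose $n_i$ is one, and write

$$n_{i+1}(f)=\sup_{|U|\le1}n_i(\mathcal D(fU)).$$

For fixed $U$ and $s$, the map $f\mapsto\mathcal D(fU)(s)$ is a seminorm. So $n_{i+1}$ is a supremum of seminorms, and it is monotone by its definition. The same then holds for $N_\lambda$. Separating the term $i=0$ and exchanging suprema gives (2).

Each row of $D_a$ has $\ell_1$ norm at most $2H$, so $\|\mathcal DZ\|\le B\max_s|Z(s)|$. Induction gives $n_i(f)\le\|\mu\|_1B^i\|f\|$. Finally, $\|\mu\|_1\le2H$ and $\|\rho_0\|\le A$ give $\Phi'\le B$, and $x\le1/B$ gives $N\le N'$. □

We repeatedly use two consequences of (2) for real-valued $z$:

$$|\mu^\top z|\le N_\lambda(z),\qquad \lambda N_\lambda(\mathcal Dz)\le N_\lambda(z). \tag{7}$$

**Property 2.** *Convexity and computation.*

*Proof.* Unrolling Definition 1 shows that $n_i(f)$ is the supremum of $|\sum_s\mu(s)Z_i(s)|$ over sequences with $|Z_0|\le|f|$ and $|Z_{j+1}|\le\mathcal DZ_j$. These constraints do not involve $d$, so $\Phi$ is a seminorm in $d$.

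In terms of the Gram matrices $X_j$ of the $Z_j$, the number $n_i(f)^2$ is the value of the semidefinite program

$$\max\ \mu^\top X_i\mu\quad\text{subject to}\quad X_j\succeq0,\quad \operatorname{diag}X_0\le f^2,\quad \operatorname{diag}X_{j+1}\le\sum_a\operatorname{diag}(D_aX_jD_a^\top).$$

Add $\nu^2$ to each diagonal bound, for a small $\nu>0$. By subadditivity, the square root of the optimum rises by at most

$$\nu\sum_{j\le i}n_j(\mathbf 1)\le\nu(i+1)B^{i+1}.$$

The feasible set now contains a ball around the point $X_j=\nu^2I/2$ and lies inside a larger ball. The logarithms of both radii are polynomially bounded in $i$, $\log(1/\nu)$ and the input size. The ellipsoid method [23] therefore solves the program to any polynomial number of bits. Shrinking the resulting $Z_0$ to satisfy $|Z_0|\le|f|$ also gives a near-maximizer for the first layer.

Since $x^in_i(f)\le10^{-5i}\cdot2H\|f\|$, only polynomially many depths $i$ are needed. □

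**Property 3.** *Rounding one layer.*

*Proof.* By (2), there is a finite-dimensional $Z$ with $|Z|\le|f|$ and $xN(\mathcal DZ)\ge0.9N(f)$. Let $\omega$ be a standard Gaussian vector, and let $\xi(s)=\langle\omega,Z(s)\rangle$. Let $z(s)$ be $\xi(s)/2$ clipped to $[-|Z(s)|,|Z(s)|]$, and put $w=\xi-2z$.

Regard the random function $w$ as a map $W:\mathcal S\to L^2$. A standard normal variable $X$ has $\mathbb E(|X|-2)_+^2<0.0116<0.11^2$, so $|W|\le0.11|f|$. Jensen's inequality gives $\mathbb E\,\mathcal Dw\le\mathcal DW$ and

$$\mathbb E\,\mathcal D\xi\ge\Big(\sum_a(\mathbb E|D_a\xi|)^2\Big)^{1/2}=\sqrt{2/\pi}\ \mathcal DZ\ge0.79\,\mathcal DZ.$$

Since $\mathcal D\xi\le2\mathcal Dz+\mathcal Dw$, we get $0.79\,\mathcal DZ\le2\,\mathbb E\,\mathcal Dz+\mathcal DW$. Apply $xN$, using convexity for the first term on the right and (2) for the second:

$$0.79\cdot0.9\,N(f)\le2\,\mathbb E[xN(\mathcal Dz)]+0.11\,N(f).$$

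Thus $\mathbb E[xN(\mathcal Dz)]\ge0.3N(f)$. By (7), $xN(\mathcal Dz)\le N(f)$ always. So $xN(\mathcal Dz)\ge0.26N(f)$ with probability at least $1/20$. □

**Proposition 2.** *Every policy is approximated by a short unrolling.*

*Proof.* Define the affine map

$$\Psi(\zeta)(s)=\sum_a\pi(a|s)\big[y_0(s,a)+(D_a\zeta)(s)\big].$$

It satisfies $|\Psi(\zeta)|\le\rho_0+\mathcal D\zeta$. For $v=v_0+G\zeta$, we have $\Psi(\zeta)=\mathcal T_\pi v-\mathcal T_0v$ and $\zeta=v-\mathcal T_0v$. Therefore

$$E(\zeta):=\Psi(\zeta)-\zeta=\mathcal T_\pi v-v.$$

In particular, $\|v-v_\pi\|\le H\|E(\zeta)\|$ and $\|E(0)\|\le1$. We build the sequence in blocks of length $J$, each of which halves $\|E\|$.

*Construction.* Suppose a block starts at $\bar\zeta=\zeta_n$, and put $e=E(\bar\zeta)$. For $0\le j\le J$, let $I_j(s)$ be the smallest interval containing $\bar\zeta(s)$ and the numbers $\Psi(\zeta_{n+i})(s)$ for $0\le i<j$. Let $I_j$ be the product of these intervals. For $j<J$, choose $\zeta_{n+j}\in I_j$ with

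$$\zeta_{n+j}=\operatorname{proj}_{I_j}\Psi(\zeta_{n+j}).$$

Such a point exists by Brouwer's theorem, and for $j=0$ it is $\bar\zeta$. End the block with the average $\zeta_{n+J}=\frac1J\sum_{j<J}\zeta_{n+j}$.

By induction, each term is bounded state by state by the largest earlier value of $|\Psi(\zeta_i)|$. This proves the first claim.

*The intervals stay short.* Fix $\zeta=\zeta_{n+j}$ with $j<J$, and put $u=G(\zeta-\bar\zeta)$. Then

$$\Psi(\zeta)-\bar\zeta=e+\gamma(P_\pi-P_0)u.$$

Since $\bar\zeta\in I_j$, the projection gives $\zeta-\bar\zeta=\Theta(\Psi(\zeta)-\bar\zeta)$ for a diagonal matrix $\Theta$ with entries in $[0,1]$. Hence

$$u=\Theta e+\gamma\big((I-\Theta)P_0+\Theta P_\pi\big)u.$$

The matrix in parentheses is stochastic, so $\|u\|\le H\|e\|$. It follows that $\|\Psi(\zeta)-\bar\zeta\|\le(1+2\gamma H)\|e\|\le2H\|e\|$. Thus both endpoints of $I_J(s)$ are within $2H\|e\|$ of $\bar\zeta(s)$, on opposite sides of it.

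*The residuals telescope.* The number $E(\zeta_{n+j})(s)$ is the signed amount by which $\Psi(\zeta_{n+j})(s)$ lies outside $I_j(s)$. This equals the change in the sum of the two endpoints from $I_j(s)$ to $I_{j+1}(s)$. Therefore

$$\Big|\sum_{j<J}E(\zeta_{n+j})(s)\Big|=\big|\max I_J(s)+\min I_J(s)-2\bar\zeta(s)\big|\le2H\|e\|.$$

Since $E$ is affine, $\|E(\zeta_{n+J})\|\le2H\|e\|/J\le\|e\|/2$. □

**Corollary 1.** $|d^\top(v_\pi-v_0)|\le5H\Phi^{1/\kappa}$.

*Proof.* Proposition 2 and (7) give $N(\zeta_j)\le\Phi+x^{-1}\sum_{i<j}N(\zeta_i)$. By induction, $N(\zeta_j)\le(1+1/x)^j\Phi$. Since $(1+1/x)^J=2^{\kappa-1}$,

$$|d^\top(v_\pi-v_0)|\le|\mu^\top\zeta_{tJ}|+2H2^{-t}\le2^{(\kappa-1)t}\Phi+2H2^{-t}.$$

If $0<\Phi\le1$, take $t=\lfloor\kappa^{-1}\log_2(1/\Phi)\rfloor$. The right side is then at most $(1+4H)\Phi^{1/\kappa}$. If $\Phi=0$, let $t\to\infty$. If $\Phi>1$, use that the left side is at most $2$. □

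**Proposition 3.** *Rounding to stationary policies.*

*Proof.* Call a pair $(\pi,f)$ *admissible* if $\pi\in\Pi_\tau$ and $0\le f\le\rho_\pi$. The pair $(\pi_0,\rho_0)$ is admissible.

*Changing the policy.* Let $(\pi,f)$ be admissible. Call $h$ a *move* if $|h|\le f$ and $h\,z_\pi\le0$ at every state. Every $z$ with $|z|\le f$ is a difference of two moves, as one sees by splitting the states according to the sign of $z\,z_\pi$.

By (1), $|z_\pi|\le\tau\rho_\pi$. So every move satisfies $|z_\pi+\tau h|\le\tau\rho_\pi$. Define

$$\sigma(s,a)=\frac{\big(z_\pi(s)+\tau h(s)\big)\,y_\pi(s,a)}{\rho_\pi(s)^2},$$

with $\sigma(s,\cdot)=0$ where $\rho_\pi(s)=0$. Each $\sigma(s,\cdot)$ sums to zero and has length at most $\tau\le1/A$. Hence $\pi'=\pi_0+\sigma$ belongs to $\Pi_\tau$.

Let $\Delta=z_{\pi'}-z_\pi$. By (1),

$$y_{\pi'}(\cdot,a)-y_\pi(\cdot,a)=D_a\Delta,\qquad \Delta=\tau h+e,\qquad e:=\sum_a\sigma(\cdot,a)\,D_a\Delta. \tag{8}$$

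Since $|e|\le\tau\mathcal D\Delta$, (7) gives $N(e)\le N(\Delta)/20\le(\tau N(f)+N(e))/20$. Therefore

$$N(e)\le\tau N(f)/19. \tag{9}$$

*Case 1: $n_0(f)\ge N(f)/2$.* Write $z=\operatorname{sign}(\mu)f$ as a difference of two moves. One of them has $|\mu^\top h|\ge N(f)/4$. For the corresponding $\pi'$, (7) and (9) give

$$|d^\top(v_{\pi'}-v_\pi)|=|\mu^\top\Delta|\ge\tau\Big(\frac14-\frac1{19}\Big)N(f)\ge\frac{\tau N(f)}8. \tag{10}$$

*Case 2: $n_0(f)<N(f)/2$.* Write the function $z$ from Property 3 as a difference of two moves. One of them has $xN(\mathcal Dh)\ge N(f)/8$. For the corresponding $\pi'$, (8) gives $\tau\mathcal Dh\le\rho_\pi+\rho_{\pi'}+\mathcal De$. Hence

$$\tau\mathcal Dh\le\min\{\tau\mathcal Dh,\rho_\pi\}+\min\{\tau\mathcal Dh,\rho_{\pi'}\}+\mathcal De.$$

Let $f^+$ be whichever of the two minima has larger $N$. It forms an admissible pair with $\pi$ or with $\pi'$. By (7) and (9),

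$$N(f^+)\ge\frac12\cdot\frac\tau x\Big(\frac18-\frac1{19}\Big)N(f)\ge10^{-3}N(f).$$

On the other hand, $f^+\le\tau\mathcal Dh$. So (7) with $\lambda=1/B$ gives

$$N'(f^+)\le\tau B\,N'(f)\le10^{-6}N'(f).$$

*Termination.* Start from $(\pi_0,\rho_0)$ and pass to the new pair whenever Case 2 holds. After $n$ such steps, the current function $f_n$ satisfies

$$10^{-3n}\Phi\le N(f_n)\le N'(f_n)\le10^{-6n}\Phi'.$$

Thus $10^{3n}\le\Phi'/\Phi$. The process therefore reaches Case 1, and does so with $N(f_n)\ge\Phi^2/\Phi'$. Now (10) proves the first inequality. The second follows from $\Phi'\le B$ and $\tau=1/(2\cdot10^6B)$. □

**Theorem 1.** *The loss is convex and tractable, and satisfies (4).*

*Proof.* The pinned environments do not depend on the model, while $g_{s,p}$ and $d_{s,p}$ are affine in it. There are at most $|\mathcal S|A^2$ pairs $(s,p)$. Convexity and computability therefore follow from Property 2.

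The upper bound is trivial if $\ell>1$. Otherwise, apply Corollary 1 in each pinned environment to get $\Gamma\le\ell+5H\ell^{1/\kappa}\le6H\ell^{1/\kappa}$. Proposition 1 then gives $\operatorname{err}\le18H^3\ell^{1/\kappa}$.

For the lower bound, Proposition 1 gives $|g_{s,p}(v_0^{s,p})|\le2\operatorname{err}\le2\sqrt{\operatorname{err}}$. It also shows that $d_{s,p}^\top v$ varies by at most $4\operatorname{err}$ over the value functions of $m^{s,p}$. By Proposition 3,

$$\Phi^{s,p}(d_{s,p})\le4000B\sqrt{4\operatorname{err}}=16000\,HA\sqrt{\operatorname{err}}.\qquad\square$$

**Corollary 2.** *Certifying, refuting and fitting.*

*Proof.* Let $\ell_0=\epsilon^{9\kappa}$. Since $\epsilon\le1/H\le1/2$, we have $18H^3\le\epsilon^{-8}$. By (4), $\operatorname{err}\ge\epsilon$ implies $\ell\ge\ell_0$. For large $C$, $\operatorname{err}\le\delta$ implies $\ell\le\ell_0/4$. Computing $\ell$ to accuracy $\ell_0/8$ proves part 1.

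For part 3, note that $\ell$ is convex and Lipschitz, with constant polynomial in $|\mathcal S|$, $A$ and $H$. The ellipsoid method with an evaluation oracle [23] minimizes it over the polytope to accuracy $\ell_0/4$. The resulting model has $\ell<\ell_0$.

For part 2, find a term of (3) that is at least $\ell_0/2$. If it is $|g_{s,p}(v_0^{s,p})|$, return the pinned uniform policy, whose error is at least $\ell_0/4$ by (5). Otherwise, run the process in the proof of Proposition 3 in $m^{s,p}$. By (5), one of its two output policies, played with $p$ at $s$, has error at least $(\ell_0/16000B)^2>\delta$. Evaluate both and return the one with larger error.

The process takes $O(\log(B/\ell_0))$ steps. Each uses the programs of Property 2, policy evaluation, and the rounding of Property 3. That rounding succeeds with probability at least $1/20$, and success is checked by evaluating $N$.

It remains to control precision. Every $N(f_n)$ is at least $\ell_0^2/4B$, and the thresholds in both cases have constant-factor slack. We may therefore keep $O(\log(B|\mathcal S|/\ell_0))$ bits after each step, rounding $z$ and $f^+$ toward zero and rounding $\pi'$ within $\Pi_\tau$ before forming $f^+$. The slack absorbs these errors because $N$, $v_\pi$ and $\rho_\pi$ have Lipschitz constants polynomial in $H$ and $A$. □

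**Corollary 3.** *Nearly uniform policies suffice.*

*Proof.* Let $\tilde m\in\mathcal M^\infty(\Pi_\tau;\delta)$. Fix $s$ and a policy that is within $\tau$ of uniform at every other state. Let $p_0$ be the uniform distribution and $p$ any distribution.

By (5) and (6), the quadratic $t\mapsto Q(p_0+t(p-p_0))$ is at most $2\delta$ in size for $|t|\le\tau$. Interpolating at $-\tau,0,\tau$ gives $|Q(p)|\le4\delta/\tau^2$. Hence $|g_{s,p}(v^p)|\le\delta':=4H\delta/\tau^2$.

Proposition 3 uses only such policies, so $\ell\le\max\{\delta',4000B\sqrt{2\delta'}\}$. For large $C$ this is less than $\ell_0$, and so $\operatorname{err}<\epsilon$.

For optimality, take states $(j,\pm)$ for $0\le j\le L$. At $j<L$, all actions advance $j$. Action 1 keeps the sign, action 2 flips it, and any other action randomizes it uniformly. The states $(L,\pm)$ are absorbing, and only $(L,+)$ gives reward, equal to $1-\gamma$. A start state leads to $(0,+)$ in the environment and to $(0,-)$ in the model.

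Moving back one layer multiplies the value difference between the two signs by $\gamma$ times the average of $\pi(1|\cdot)-\pi(2|\cdot)$ over the two states of that layer. Thus $\operatorname{err}=\gamma^{L+1}$, while the error on $\Pi_\tau$ is at most $(2\tau)^L$. Since $\log(1/\gamma)\le2/H$, letting $L$ grow shows that the exponent must be $\Omega(H\log(1/\tau))=\Omega(H\log(HA))$. □

**Corollary 4.** *Linear bounds without near-ties.*

*Proof.* Work in one pinned environment. Let $M$ be the sum of $|\mu|$ over the states whose actions are not all identical. At every other state, $\rho_0$, $z_\pi$ and every $\mathcal DZ$ vanish. Hence $\eta M\le\Phi\le\Phi'\le AM$.

Since $\|z_\pi\|\le1$, we get $|\mu^\top z_\pi|\le M\le\Phi/\eta$. So $\Gamma\le2\ell/\eta$, and Proposition 1 gives the upper bound.

Proposition 3 gives $4\operatorname{err}\ge\tau\eta\Phi/(8A)$. Together with $|g_{s,p}(v_0^{s,p})|\le2\operatorname{err}$, this gives the lower bound. □

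**Corollary 5.** *Latent models.*

*Proof.* For $s\in\mathcal S$ and $v:\mathcal Z\to\mathbb R$, redefine

$$g_{s,p}(v)=\sum_ap_a\Big[r(s,a)+\gamma\big(P_a(v\circ\phi)\big)(s)-\tilde r(\phi(s),a)-\gamma(\tilde P_av)(\phi(s))\Big].$$

Its linear part again has $\ell_1$ norm at most $2$. With $\xi_\pi(s)=g_{s,\pi(\cdot|\phi(s))}(\tilde v_\pi)$, we have

$$\xi_\pi=(I-\gamma P_{\pi\circ\phi})(v_{\pi\circ\phi}-\tilde v_\pi\circ\phi).$$

This gives the analogue of (5). The proofs of Proposition 1, of (4), and of parts 1 and 2 of Corollary 2 now apply, with the model pinned at $\phi(s)$ in place of the environment pinned at $s$. □

**Theorem 2.** *Hardness.*

*Proof.* A label cover instance consists of a bipartite multigraph $(U,W,\mathcal E)$ without isolated vertices, alphabets $\Sigma$ and $\Lambda$, and a map $\phi_e:\Sigma\to\Lambda$ for each edge. A labelling assigns elements of $\Sigma$ to $U$ and elements of $\Lambda$ to $W$. It satisfies $e=(u,w)$ if $\phi_e$ sends the label of $u$ to the label of $w$. The *value* of the instance is the largest fraction of edges satisfied by a labelling.

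We use the following consequence of the PCP theorem [2, 3] and parallel repetition [19]. There are absolute constants $c_0>0$ and $n_*$ such that, for every fixed $n\ge n_*$, it is NP-hard to distinguish value $1$ from value at most $n^{-c_0}$, for instances with both alphabets of size at most $n$.

*Parameters.* Let $L$ be the largest integer with $\gamma^{L+3}\ge2\epsilon$, and let $n=A^L$. Then

$$\epsilon\le\tfrac12\gamma^{L+3}\le2\epsilon.$$

Since $\log(1/\gamma)\le2/H$, we have $L\ge\frac H2\log(1/2\epsilon)-4$. For a small enough absolute $\epsilon_0$, this gives $L\ge\frac H4\log(1/\epsilon)$, $n\ge n_*$ and $n^{c_0/4}\ge2$.

*Construction.* Actions are identical and rewards are zero unless stated otherwise.

- There are absorbing states $\top$ and $\bot$. The state $\top$ gives reward $1-\gamma$.
- For each $w\in W$ and $\chi\in\{\pm1\}^\Lambda$ there is a state $(w,\chi)$. Its first action leads to $\top$ and the others lead to $\bot$.
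- For each $u\in U$ there is a complete $A$-ary tree of depth $L$, in which actions choose children. Its leaves carry labels from $\Sigma$, with every label appearing.
- A leaf of tree $u$ with label $l$ draws a uniform edge $e=(u,w)$ at $u$. It moves to $(w,\chi)$, where $\chi$ is uniform subject to $\chi(\phi_e(l))=1$.
- There is a separate path of $L$ steps. Its last state draws a uniform edge $(u,w)\in\mathcal E$ and moves to $(w,\chi)$ with $\chi$ uniform.
- In the environment, a start state $o$ moves to the root of tree $u$ with probability proportional to the degree of $u$. In the model, $o$ moves to the start of the path.

The two MDPs differ only at $o$. No transition enters $o$, so their values agree at all other states. For fixed $\gamma$, $A$ and $\epsilon$, the construction has polynomial size.

*The error of a policy.* A policy induces a random label $l_u$ for each $u$. For a uniform edge $e=(u,w)$, let $p_w$ be the distribution of $\phi_e(l_u)$ given $w$. Put $\psi_w(\chi)=\sum_jp_w(j)\chi(j)$. Let $b(w,\chi)\in[0,1]$ be the probability of the first action at $(w,\chi)$.

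Conditioning a uniform $\chi$ on $\chi(j)=1$ gives density $1+\chi(j)$. Both MDPs reach an absorbing state at time $L+3$. Therefore

$$v_\pi(o)-\tilde v_\pi(o)=\gamma^{L+3}\,\mathbb E_{w,\chi}\big[b(w,\chi)\,\psi_w(\chi)\big],$$

where $w$ is drawn in proportion to its degree and $\chi$ is uniform.

*If the value is 1.* Follow a satisfying labelling in the trees. At $(w,\chi)$, take the first action exactly when $\chi$ equals $1$ at the label of $w$. This deterministic policy has error $\frac12\gamma^{L+3}\ge\epsilon$.

*If the value is at most $n^{-c_0}$.* Label each $u$ randomly by $l_u$ and each $w$ by a mode of $p_w$. In expectation this satisfies a fraction $\mathbb E_w\max_jp_w(j)$ of the edges, which is therefore at most $n^{-c_0}$. Since $\psi_w$ has mean zero,

$$\big|\mathbb E[b\psi]\big|=\big|\mathbb E[(b-\tfrac12)\psi]\big|\le\tfrac12\big(\mathbb E\psi^2\big)^{1/2}=\tfrac12\Big(\mathbb E_w\sum_jp_w(j)^2\Big)^{1/2}\le\tfrac12n^{-c_0/2}.$$

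Hence

$$\operatorname{err}\le2\epsilon\,n^{-c_0/2}\le\epsilon\,n^{-c_0/4}\le\epsilon^{\,1+(c_0/16)H\log A}.$$

*The variants.* The policy used in the first case is deterministic, which gives the claim for deterministic policies. For order $k$, note that each state with a choice can be reached from $o$ at only one time, and that time is the same in both MDPs. Following $\pi'$ for $k$ steps and $\pi$ afterwards is thus equivalent to following one stationary policy. So $\max_{\pi,\pi'}\|\tilde{\mathcal T}_{\pi'}^kv_\pi-\mathcal T_{\pi'}^kv_\pi\|=\operatorname{err}$ on these instances. □

**Corollary 6.** *A lower bound for every tractable loss.*

*Proof.* Let $\theta=1+cH\log A$. In the two cases of Theorem 2, we have $\ell'\ge(\epsilon/c_2)^{1/\beta}$ and $\ell'\le(\epsilon^\theta/c_1)^{1/\alpha}$, respectively. If $\alpha/\beta<\theta$, these ranges are separated for a small enough fixed $\epsilon$. Computing $\ell'$ would then solve an NP-hard problem in polynomial time. □
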